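\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}

\title{Stability in Kopel's duopoly model, and chaos in its symmetric case for $\rho\mu\ge 8$: Elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Chen, Niu and Huang used computer algebra to prove that the origin is a snapback repeller of the symmetric Kopel map at $(\rho,\mu)=(5/32,59)$, and concluded that this map is chaotic in the sense of Li--Yorke. Our main objective is a short proof by hand, valid whenever $0<\rho\le1$ and $\rho\mu\ge8$. The snapback repeller comes from a difference of squares and the intermediate value theorem on the invariant diagonal. Chaos is then verified directly, without the theorems of Marotto or Li and Yorke. As a secondary objective, we prove by hand the same authors' theorems on the number and the linear stability of positive equilibria in the asymmetric model, and extend their stability conditions to unequal adjustment coefficients.
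\end{abstract}

\section{Introduction}

Duopoly games with unimodal reaction functions are a standard source of complicated dynamics in economics. In the game of Kopel \cite{Kopel}, the outputs of two firms evolve by
\begin{equation}\label{eq:kopel}
\left\{\begin{aligned}
x(t+1)&=(1-\rho_1)x(t)+\rho_1\mu_1y(t)(1-y(t)),\\
y(t+1)&=(1-\rho_2)y(t)+\rho_2\mu_2x(t)(1-x(t)),
\end{aligned}\right.
\end{equation}
with adjustment coefficients $0<\rho_1,\rho_2\le1$ and externality parameters $\mu_1,\mu_2>0$. The model is called symmetric if $\rho_1=\rho_2=\rho$ and $\mu_1=\mu_2=\mu$.

Agiza \cite{Agiza} analyzed the equilibria of the symmetric model, and Bischi and Kopel \cite{BK} studied basins of attraction. Wu et al.\ \cite{Wu} verified a horseshoe with computer assistance. C\'anovas and Mu\~noz-Guillermo \cite{CM} detected chaos for homogeneous firms through a reduction to one dimension. For $\mu_1\ne\mu_2$, Li and Chen \cite{LC} counted the positive equilibria and gave stability conditions when $\rho_1=\rho_2$.

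Li, Chen, Niu and Huang \cite{LCNH} presented those results again as their Theorems 1--3, and added the theorem that is our main concern: \emph{at $(\rho,\mu)=(5/32,59)$, the origin is a snapback repeller of the symmetric map, and the map is chaotic in the sense of Li--Yorke} \cite[Theorem 4]{LCNH}. Building on Huang and Niu \cite{HN}, they translate repulsion into polynomial inequalities. They check these on a disk by cylindrical algebraic decomposition, isolate real solutions of two quartic equations in two unknowns, and finally apply Marotto's theorem \cite{M78,M05}.

We prove this theorem for all $0<\rho\le1$ and $\rho\mu\ge8$ with none of these tools. The returning orbit is taken on the diagonal, where its existence follows from one evaluation of a quadratic. A single identity shows that the planar map expands a disk containing the initial point of this orbit. The same orbit also marks off two intervals from which the periodic points and the scrambled set can be written down.

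The ingredients have precedents. The invariance of the diagonal, and the reduction to a logistic map there, are known; see \cite{BK,CM}. Coding a logistic map by binary sequences is textbook material \cite{Devaney}, and our scrambled set is a variant of the one in \cite{LY}. Our expansion bound is an instance of the estimate of Liao and Shih \cite{LS}, which \cite{LCNH} quotes in a remark after its proof. A one-dimensional reduction does not by itself give a snapback repeller of the planar map. Our contribution is to show that these elementary ingredients together prove the entire planar statement.

The paper is arranged as follows. Sections 2 and 3 treat the equilibria and their stability, and recover Theorems 1--3 of \cite{LCNH} by hand. Section 4 contains the main theorem and \emph{does not depend on Sections 2 and 3}. Section 5 concludes.

\section{Equilibrium Analysis}

An equilibrium of \eqref{eq:kopel} solves $x=\mu_1y(1-y)$ and $y=\mu_2x(1-x)$. It is called positive if $x,y>0$. Put
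\[
P=\mu_1\mu_2,\qquad a=P\mu_2,\qquad K(t)=at^3-at^2+Pt-1.
\]
Substituting $y=\mu_2x(1-x)$ gives
\begin{equation}\label{eq:K}
\mu_1y(1-y)-x=xK(1-x).
\end{equation}
Thus the positive equilibria correspond bijectively, through $t=1-x$, to the zeros of $K$ in $(0,1)$. The discriminant of $K$ is $a^2R$, where
\[
R=P^2-4P(\mu_1+\mu_2)+18P-27
\]
is the polynomial called $R_1$ in \cite{LCNH}.

\begin{theorem}[{\cite[Theorem 1]{LCNH}}]\label{thm:number}
If $R>0$, there are exactly three positive equilibria. If $R<0$, there is exactly one when $P>1$, and none when $P\le1$. If $R=0$, there are exactly two, unless $(\mu_1,\mu_2)=(3,3)$, in which case $(2/3,2/3)$ is the only one.
\end{theorem}

\begin{proof}
We have $K(t)<0$ for $t\le0$, and $K(t)=(t-1)(at^2+P)+P-1$. Hence every real zero $t$ is positive, and $1-t$ has the sign of $P-1$. So all real zeros lie in $(0,1)$ if $P>1$, and none does if $P\le1$. Since $\mu_1+\mu_2\ge2\sqrt P$,
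\[
R\le(\sqrt P+1)(\sqrt P-3)^3,
\]
and therefore $R\ge0$ forces $P\ge9$. The count now follows from the sign of the discriminant, once the triple zeros are identified. The zeros sum to $1$, so a triple zero means $K=a(t-1/3)^3$. This is equivalent to $a=27$ and $P=9$, that is, to $\mu_1=\mu_2=3$.
\end{proof}

\section{Local Stability}

As in \cite{LCNH}, an equilibrium is called \emph{stable} if both eigenvalues of its Jacobian matrix $J$ lie in the open unit disk. The Jury criterion says that this holds exactly when $1\pm\Tr J+\Det J>0$ and $\Det J<1$. Put
\[
d=1-P(1-2x)(1-2y),\qquad \sigma=\frac1{\rho_1}+\frac1{\rho_2}.
\]
Then $\Tr J=2-\rho_1-\rho_2\ge0$, $1-\Tr J+\Det J=\rho_1\rho_2d$, and $1-\Det J=\rho_1\rho_2(\sigma-d)$. Consequently,
\begin{equation}\label{eq:stable}
\text{an equilibrium is stable if and only if }0<d<\sigma.
\end{equation}
Differentiating \eqref{eq:K} with respect to $x$ shows that $d=(1-t)K'(t)$ at the positive equilibrium corresponding to $t$. Accordingly, let $t_1,t_2,t_3$ be the complex zeros of $K$, and set
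\[
d_i=(1-t_i)K'(t_i),\qquad Q(s)=(s-d_1)(s-d_2)(s-d_3).
\]

\begin{lemma}\label{lem:Q}
Suppose that $P>1$ and $R\ne0$. Then
\begin{gather}
\sum d_i=P-9,\quad \sum d_it_i=P-4\mu_1+3,\quad \sum d_it_i^2=P-4\mu_1-1+\frac{12}{\mu_2},\label{eq:sums}\\
Q(s)=s^3+(9-P)s^2-Rs+(P-1)R.\label{eq:Q}
\end{gather}
\end{lemma}

\begin{proof}
Using $K(t_i)=0$ to remove cubes, we find
\begin{align*}
d_i&=2at_i^2+2(P-a)t_i+P-3,\\
d_it_i&=2Pt_i^2-(P+3)t_i+2,\\
d_it_i^2&=(P-3)t_i^2+2(1-\mu_1)t_i+2/\mu_2.
\end{align*}
Since $\sum t_i=1$ and $\sum t_i^2=1-2/\mu_2$, summation gives \eqref{eq:sums}. Next, $\prod(1-t_i)=K(1)/a=(P-1)/a$, and $\prod K'(t_i)=-aR$ by the formula for the discriminant. Hence $d_1d_2d_3=-(P-1)R$. The partial fraction expansion of $1/K$, evaluated at $1$, gives $\sum1/d_i=1/(P-1)$. Thus $\sum_{i<j}d_id_j=-R$, which proves \eqref{eq:Q}.
\end{proof}

\begin{theorem}\label{thm:stable}
Suppose that $P>1$ and $R\ne0$, and let $\rho_1,\rho_2\in(0,1]$.
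\begin{enumerate}
\item If $R\,Q(\sigma)<0$, exactly one positive equilibrium is stable.
\item Exactly two positive equilibria are stable if and only if $R>0$, $Q(\sigma)>0$ and $Q'(\sigma)>0$.
\item If $\rho_1=\rho_2=1$, exactly two positive equilibria are stable provided that $R>0$, $Q(2)>0$, $A_1<0$ and $A_2>0$, where
\[
A_1=P-15,\qquad A_2=P^2-4P\mu_1-5P\mu_2+21P+11\mu_2-60.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $R<0$, and let $t_1$ be the only real zero of $K$. Then $t_1<1$ and $K'(t_1)>0$, so $d_1>0$. As $Q(\sigma)=(\sigma-d_1)|\sigma-d_2|^2$, the inequality $Q(\sigma)>0$ implies stability by \eqref{eq:stable}. There is no other positive equilibrium.

Suppose from now on that $R>0$, and order the zeros as $t_1<t_2<t_3<1$. Then $d_2<0<d_1,d_3$. The middle equilibrium is unstable, and $Q(\sigma)$ has the sign of $(\sigma-d_1)(\sigma-d_3)$. If $Q(\sigma)<0$, exactly one of $d_1,d_3$ is less than $\sigma$, which proves statement 1.

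If $Q(\sigma)>0$, then $d_1,d_3$ are both less than $\sigma$ or both greater. Since $Q'(0)=-R<0$, the quadratic $Q'$ has exactly one positive zero. By Rolle's theorem it lies between $d_1$ and $d_3$, and it equals them if they coincide. So the first alternative holds exactly when $Q'(\sigma)>0$. If $Q(\sigma)=0$, one of $d_1,d_3$ equals $\sigma$ and at most one equilibrium is stable. This proves statement 2.

For statement 3 we have $\sigma=2$, and it suffices to exclude $d_1,d_3>2$. Let $M_k=\sum(2-d_i)t_i^k$. By \eqref{eq:sums},
\[
M_0=15-P,\qquad M_1=4\mu_1-P-1,\qquad M_2=3-P+4\mu_1-16/\mu_2.
\]
Hence $M_0=-A_1>0$ and $M_0M_2-M_1^2=4A_2/\mu_2>0$. It follows that
\[
0<M_0t_2^2-2M_1t_2+M_2=(2-d_1)(t_1-t_2)^2+(2-d_3)(t_3-t_2)^2,
\]
so $d_1$ and $d_3$ cannot both exceed $2$.
\end{proof}

\begin{remark}
The polynomials $S_3$ and $H_3$ displayed in \cite{LCNH} are $Q(2)$ and $\rho_1^3Q(2/\rho_1)$. Since $R>0$ implies $P>1$, statements 1 and 3 contain Theorems 2 and 3 of that paper. The case $\rho_1\ne\rho_2$ was left for future study there. By \eqref{eq:stable}, it reduces to the case of equal coefficients on replacing both by their harmonic mean. The last step of the proof is Hermite's method of quadratic forms; see \cite[Chapter 4]{BPR}.
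\end{remark}

\section{Snapback Repellers and Chaos}

With $b=\rho\mu$ and $c=1-\rho\in[0,1)$, the symmetric model is the map
\[
F(x,y)=\bigl(cx+by(1-y),\;cy+bx(1-x)\bigr)
\]
of $\mathbb R^2$. It fixes $E_0=(0,0)$.

\subsection{Preliminaries}

We use the definitions of \cite{LCNH}, with the Euclidean norm.

\begin{definition}
A fixed point $\p^*$ is an \emph{$m$-snapback repeller}, where $m>1$, if there are a closed ball $B$ centered at $\p^*$, a number $s>1$ and a point $\p_0\in B\setminus\{\p^*\}$ such that
\begin{enumerate}
\item $\|F(\p)-F(\q)\|>s\|\p-\q\|$ for all distinct $\p,\q\in B$;
\item $F^m(\p_0)=\p^*$;
\item $\Det F'(F^k(\p_0))\ne0$ for $1\le k\le m$.
\end{enumerate}
\end{definition}

\begin{definition}
The map $F$ is \emph{chaotic in the sense of Li--Yorke} if it has a point of least period $k$ for every $k\ge1$, and there is an uncountable set $S$ without periodic points such that
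\begin{enumerate}
\item[(a)] for distinct $\p,\q\in S$,
\[
\limsup_{n\to\infty}\|F^n(\p)-F^n(\q)\|>0,\qquad \liminf_{n\to\infty}\|F^n(\p)-F^n(\q)\|=0;
\]
\item[(b)] $\limsup_{n\to\infty}\|F^n(\p)-F^n(\q)\|>0$ for every $\p\in S$ and every periodic point $\q\in\mathbb R^2$.
\end{enumerate}
\end{definition}

\subsection{The main theorem and its proof}

\begin{theorem}\label{thm:main}
Let $0<\rho\le1$ and $\rho\mu\ge8$. Then $E_0$ is a $2$-snapback repeller of $F$, and $F$ is chaotic in the sense of Li--Yorke. In particular, this holds at $(\rho,\mu)=(5/32,59)$, where $\rho\mu=295/32$.
\end{theorem}

\begin{proof}[Proof that $E_0$ is a snapback repeller]
Let $B$ be the closed ball of radius $1/4$ about $E_0$. For distinct points $\p=(x,y)$ and $\q=(u,v)$ of $B$,
\[
F(\p)-F(\q)=c(\p-\q)+b\bigl((1-y-v)(y-v),\;(1-x-u)(x-u)\bigr).
\]
The factors $1-y-v$ and $1-x-u$ are at least $1/2$. Hence
\begin{equation}\label{eq:expand}
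\|F(\p)-F(\q)\|\ge(b/2-c)\|\p-\q\|>3\|\p-\q\|.
\end{equation}

On the diagonal, $F(t,t)=(f(t),f(t))$, where $f(t)=bt(\ell-t)$ and $\ell=1+c/b$. Since $b\ge8$,
\[
f(0)=0<\ell<\frac{5b}{36}+\frac c6=f(1/6).
\]
So $f(\tau)=\ell$ for some $\tau\in(0,1/6)$. The point $(\tau,\tau)$ lies in $B\setminus\{E_0\}$ because $\sqrt2/6<1/4$, and
\[
(\tau,\tau)\longmapsto(\ell,\ell)\longmapsto(0,0).
\]
At these three points $|1-2t|>2/3$, so $\Det F'(t,t)=c^2-b^2(1-2t)^2<0$.
\end{proof}

At this point \cite{LCNH} appeals to Marotto's theorem. We prove the second assertion directly instead.

\begin{proof}[Proof that $F$ is chaotic]
Let $I=[0,\ell]$, $I_0=[0,\tau]$ and $I_1=[\ell-\tau,\ell]$. The gap between $I_0$ and $I_1$ exceeds $2/3$, and $|f'(t)|=b|\ell-2t|>2$ on both. As $f(\ell-t)=f(t)$, the function $f$ maps each $I_j$ bijectively onto $I$, and the inverse $g_j\colon I\to I_j$ contracts distances by a factor of at least $2$.

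For a binary sequence $\omega=\omega_0\omega_1\cdots$, the nested compact intervals $g_{\omega_0}\circ\cdots\circ g_{\omega_{n-1}}(I)$ have length at most $2^{-n}\ell$, so they shrink to one point $t_\omega$. Put $\p_\omega=(t_\omega,t_\omega)$, and let $T$ be the left shift. By construction, $F(\p_\omega)=\p_{T\omega}$, and
\begin{align}
\|\p_\omega-\p_{\omega'}\|&>2/3&&\text{if }\omega_0\ne\omega'_0,\label{eq:far}\\
\|\p_\omega-\p_{\omega'}\|&\le2^{-n}\sqrt2\,\ell&&\text{if the first $n$ symbols agree.}\label{eq:near}
\end{align}
Applying \eqref{eq:far} to shifts shows that $\omega\mapsto\p_\omega$ is injective. Repeating the word $10^{k-1}$ therefore gives a point of least period $k$.

For $0<\theta<1$, let $\omega(\theta)=W_1W_2\cdots$, where the word $W_k$ has length $k$ and consists of $\lfloor k\theta\rfloor$ ones followed by zeros. Put $S=\{\p_{\omega(\theta)}:0<\theta<1\}$. If $\theta<\theta'$, the two $k$th words occupy the same positions, differ for all large $k$, and both begin with $\lfloor k\theta\rfloor$ ones. Thus $S$ is uncountable, and (a) follows from \eqref{eq:far} and \eqref{eq:near}.

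Finally, $\omega(\theta)$ contains arbitrarily long runs of each symbol. By \eqref{eq:near}, the orbit of any $\p\in S$ accumulates at the two distinct fixed points $\p_{00\cdots}$ and $\p_{11\cdots}$. If $\|F^n(\p)-F^n(\q)\|\to0$ for a periodic point $\q$, both fixed points would lie on the periodic orbit of $\q$, which is impossible. This proves (b). Taking $\q=\p$ shows that $S$ contains no periodic point.
\end{proof}

\begin{remark}
For a ball of radius $r<1/2$, the computation leading to \eqref{eq:expand} gives the constant $b(1-2r)-c$. At $(\rho,\mu)=(5/32,59)$ and $r=1/5$ this is $75/16$, the value obtained in \cite{LCNH} from \cite{LS}. Also, Marotto's theorem in its original form \cite{M78} supplies all sufficiently large periods. The argument above supplies every period, as the formulation in \cite{LCNH} requires.
\end{remark}

\section{Concluding Remarks}

For the symmetric Kopel map with $0<\rho\le1$ and $\rho\mu\ge8$, we proved by hand that the origin is a snapback repeller and that the map is Li--Yorke chaotic (Theorem \ref{thm:main}). The constant $8$ was chosen for easy arithmetic and is not claimed to be optimal. The chaotic orbits constructed here lie in a bounded part of the diagonal, and we make no claim that they attract other orbits. This is consistent with the apparently divergent trajectory reported in \cite{LCNH} for $(\rho,\mu)=(5/32,59)$.

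For the asymmetric model, the cubic $K$ counts the positive equilibria (Theorem \ref{thm:number}). When $P>1$ and $R\ne0$, the cubic $Q$ gives stability conditions for arbitrary $\rho_1,\rho_2\in(0,1]$ (Theorem \ref{thm:stable}).

\end{document}
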